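# The Efficiency of On-Line Density Estimators When the Sample Arrives in the Worst Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study kernel estimators of a density and its derivatives that update at most $M$ terms per observation, chosen without looking at the data, when an i.i.d. sample is presented in the least favorable order. If the indices to be updated are fixed in advance and the characteristic function is nonzero almost everywhere, the integrated risk cannot be $O((\log n)^{-2-\varepsilon})$. A randomized scheme, whose random numbers are hidden from whoever orders the sample, restores the usual rate for smooth densities. With $M=2$, a second-order kernel, and the optimal bandwidth constant, it estimates the density with efficiency 99.5% in every order. Among equally weighted estimators with a given kernel and data-independent bandwidths, no scheme with the same average number of updates has higher worst-order efficiency. Within the same class, the scheme of Hössjer and Holst is optimal for random order.**

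***Index Terms*—Efficiency, kernel density estimator, on-line density estimator, order of arrival, randomized updating, recursive density estimator.**

## I. INTRODUCTION

Suppose that a density $f$ is to be estimated from an independent and identically distributed (i.i.d.) sample $X_1,\dots,X_n$, received one value at a time. For a kernel $K$, write $K_b(x)=b^{-1}K(x/b)$ and consider

$$\hat f_n(x)=\frac1n\sum_{i=1}^n K_{b_{n,i}}(x-X_i). \tag{1}$$

The off-line estimator has $b_{n,i}=h_n$, so all its terms change at each step. The recursive estimator of Wolverton and Wagner [12] and Yamato [13] has $b_{n,i}=h_i$ and never changes a term. Hall and Patil [4] found its limiting efficiency to be $0.9295$ for second-order kernels.

Hössjer and Holst [5] keep the observations in a queue. At each step they add the new term and revise the $M-1$ terms that have waited longest, which raises the efficiency to $0.99765$ when $M=2$. Weighted recursions are treated by Mokkadem, Pelletier, and Slaoui [9] and by Kong and Xia [8]. Yang and Yao [14] obtain high efficiency for local linear smoothers by keeping running sums at several candidate bandwidths.

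These results assume that the order of arrival is unrelated to the values. The assumption is essential in [5], where it allows the bandwidths to be permuted among the observations. A good sample may, however, have been sorted or grouped before it reaches the estimator, and the off-line estimator is unaffected by this. How much efficiency can be guaranteed, with $M$ updates per step, if the sample may arrive in any order?

The contrast between random and adversarial order is familiar for data streams, cf. Guha and McGregor [3], and data structures that do not reveal their order of insertion are studied by Naor and Teague [10]. There are also summaries that approximate a kernel sum of fixed bandwidth for arbitrary input, see Karnin and Liberty [7] and Coleman and Shrivastava [1]. For a shrinking bandwidth and a bounded number of updates we know of no earlier answer. Nor do we know of a proof that the schedule in [5] is the best one for random order.

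This correspondence settles both points for estimators (1) whose bandwidths are independent of the data. Sections II and III give a randomized scheme and its efficiency, which is the same in every order. Section IV shows that linear estimators with a fixed updating pattern, including all linear recursions and the estimator of [5], have at best a logarithmic rate in the worst order, under a mild condition on $f$. Section V proves matching upper bounds on the efficiency for both kinds of order. As in [5, Theorem 1], bandwidth constants may depend on $f$.

## II. DEFINITION OF THE ESTIMATORS

Let $s\ge0$ be the derivative to be estimated and $r\ge2$ the (even) order of the kernel. Put

$$q=2s+1,\qquad \nu=2r+2s+1,\qquad \Delta=\frac1{\nu(M-1)},$$

where for the moment $M\ge2$ is an integer.

In [5], the bandwidth of a term is determined by its arrival time. We shall instead give each term a random phase, so that all terms have the same distribution of bandwidths. Randomly shifted grids are used in a similar way by Kalai and Vempala [6] to make an on-line decision change rarely.

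Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1)$, and independent of the data. For a constant $c>0$, define a clock and a set of *ideal bandwidths* by

$$\ell_n=4(M-1)\log(1+n^{1/4}),\qquad b^*_{n,i}=c\exp\{-\Delta(\theta_i+\lfloor \ell_n-\theta_i\rfloor)\}. \tag{2}$$

Then $b^*_{n,i}$ is a nonincreasing step function of $n$, and

$$b^*_{n,i}=g_ne^{\Delta V_{n,i}},\qquad g_n=ce^{-\Delta\ell_n}\sim cn^{-1/\nu}, \tag{3}$$

where $V_{n,i}$ is the fractional part of $\ell_n-\theta_i$. For each $n$, the $V_{n,i}$ are i.i.d. uniform variables.

On average, slightly fewer than $M-1$ ideal bandwidths change at each step. To obey the limit at every step, we let the terms that are due wait in a queue. We also keep a calendar, whose page $m$ lists the terms that fall due at step $m$. To *book* $i$ at step $n$ is to enter it on the first page $m>n$ with $b^*_{m,i}\ne b^*_{n,i}$. The *random-phase estimator* is computed as follows.

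**I Starting up ($n=1$)**

1) Put $b_{1,1}=b^*_{1,1}$ and define $\hat f_1$ by (1).
2) Let the queue be empty, and book the index 1.

**II Induction step ($n>1$)**

1) Append page $n$ to the queue. Remove the first $M-1$ indices, or all if there are fewer, and call this set $J_n$.
2) Put $b_{n,i}=b^*_{n,i}$ for $i\in J_n\cup\{n\}$, and book these indices. All other bandwidths are unchanged.
3) Compute

$$\hat f_n(x)=\frac{n-1}{n}\hat f_{n-1}(x)+\frac1nK_{b_{n,n}}(x-X_n)+\frac1n\sum_{i\in J_n}\big(K_{b_{n,i}}-K_{b_{n-1,i}}\big)(x-X_i).$$

The clock has an explicit inverse, and the pages can be kept as linked lists. A step therefore takes $O(M)$ operations, including at most $2M-1$ kernel evaluations, and the storage is $O(n)$. These costs are the same as in [5].

## III. RISK EFFICIENCY

Let $\varphi$ and $\kappa$ be the Fourier transforms of $f$ and $K$, with the convention $\varphi(t)=\int e^{itx}f(x)\,dx$. For a function $g$ with transform $\tilde g$, write

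$$\|g\|^2=\int g^{(s)}(x)^2\,dx=\frac1{2\pi}\int t^{2s}|\tilde g(t)|^2\,dt.$$

The usual risk and the *worst-order risk* are

$$\mathrm{MISE}_n=E\|\hat f_n-f\|^2,\qquad R_n=E_X\max_\pi E_\theta\|\hat f_n^{\,\pi}-f\|^2.$$

Here $\hat f_n^{\,\pi}$ is computed from the permuted sample $X_{\pi(1)},\dots,X_{\pi(n)}$, and $E_\theta$ averages over the random numbers of the estimator. The order may thus depend on the data, the algorithm, and $n$, but not on these random numbers. Clearly $R_n\ge\mathrm{MISE}_n$.

Our assumptions are:

i) $\int t^{2r+2s}|\varphi(t)|^2\,dt<\infty$.

ii) $K$ is symmetric and integrable, $\|K\|<\infty$, $\kappa(t)<1$ for $t\ne0$, and $1-\kappa(t)\sim c_Kt^r$ as $t\to0$ for some $c_K>0$.

Condition ii) holds with $r=2$ for every symmetric probability density with finite variance and $\|K\|<\infty$. It also holds for the usual Gaussian-based kernels of higher order.

If the bandwidths in (1) are independent of the data, conditioning on them gives

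$$\mathrm{MISE}_n=\frac1{2\pi}\int t^{2s}|\varphi(t)|^2\,E\Big(\frac1n\sum_{i=1}^n\big(1-\kappa(tb_{n,i})\big)\Big)^2dt+\frac{d_2}{n^2}\sum_{i=1}^nE\,b_{n,i}^{-q}+O(n^{-1}), \tag{4}$$

where $d_2=\|K\|^2$. The remainder is at most $\|f\|^2\sup\kappa^2/n$ in modulus. With $d_1=c_K^2\int (f^{(r+s)})^2$, the optimal off-line bandwidth and its risk are asymptotically

$$h_n=\Big(\frac{qd_2}{2rd_1n}\Big)^{1/\nu},\qquad m_n=d_1h_n^{2r}+\frac{d_2}{nh_n^q}. \tag{5}$$

The two terms of $m_n$ equal $\alpha m_n$ and $(1-\alpha)m_n$, where $\alpha=q/\nu$. The limiting risk efficiencies for random order and worst order are

$$LRE=\liminf_{n\to\infty}\Big(\frac{m_n}{\mathrm{MISE}_n}\Big)^{\nu/(2r)},\qquad LRE^*=\liminf_{n\to\infty}\Big(\frac{m_n}{R_n}\Big)^{\nu/(2r)}.$$

With its best bandwidth constant, the estimator of [5] has $LRE$ equal to

$$e(M)=\big(EU^{-r/\nu}\big)^{-q/r}\big(EU^{q/\nu}\big)^{-1},\qquad U\text{ uniform on }(1-1/M,\,1). \tag{6}$$

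This is [5, Theorem 1]. Under i) and ii) it follows from (4) by dominated convergence.

*Theorem 1:* Assume i) and ii), let $M\ge2$, and choose $c$ in (2) optimally. Then the random-phase estimator has $LRE^*=LRE=e^*(M)$, where

$$e^*(M)=\left(\frac{r\Delta/2}{\sinh(r\Delta/2)}\right)^{q/r}\frac{q\Delta/2}{\sinh(q\Delta/2)}. \tag{7}$$

*Proof:* Let $f_n^*$ be (1) with the ideal bandwidths, and let $b$ have their common distribution. For arbitrary data values $x_1,\dots,x_n$, independence of the phases gives

$$E_\theta\|f^*_n-f\|^2=\Big\|\frac1n\sum_{i=1}^n(EK_b)(\cdot-x_i)-f\Big\|^2+\frac{E\|K_b\|^2-\|EK_b\|^2}{n}.$$

The right side is symmetric in the data, so the two risks of $f^*_n$ coincide. Since $|1-\kappa(t)|\le Ct^r$, it follows from (3), (4), and dominated convergence that both are asymptotic to

$$d_1g_n^{2r}\Gamma_1+\frac{d_2\Gamma_2}{ng_n^q},\qquad \Gamma_1=(Ee^{r\Delta V})^2,\quad\Gamma_2=Ee^{-q\Delta V},$$

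with $V$ uniform on $(0,1)$. The best $c$ makes $g_n\sim h_n(\Gamma_2/\Gamma_1)^{1/\nu}$, and the risk is then asymptotic to $m_n\Gamma_1^\alpha\Gamma_2^{1-\alpha}$. The efficiency is $\Gamma_1^{-q/(2r)}\Gamma_2^{-1}$, which is (7).

It remains to show that the queue has a negligible effect. Let $B_n$ be its length after step $n$. This is the number of $i$ with $b_{n,i}\ne b^*_{n,i}$. If $A_n$ is the number of $i<n$ with $b^*_{n,i}\ne b^*_{n-1,i}$, then $B_n\le(B_{n-1}+A_n-M+1)^+$. Hence

$$B_n\le\max_{1\le m\le n}\sum_{j=m+1}^n(A_j-M+1). \tag{8}$$

Fix $m$. Then $\sum_{j=m+1}^nA_j\le\sum_{i<n}Y_i$, where

$$Y_i=\lfloor\ell_n-\theta_i\rfloor-\lfloor\ell_{\max(m,i)}-\theta_i\rfloor .$$

The $Y_i$ are independent. Each is a nonnegative constant plus a Bernoulli variable, so that $Ee^{\lambda Y_i}\le\exp\{(e^\lambda-1)EY_i\}$ for $\lambda>0$. Take $\lambda=n^{-1/4}$. The derivative of the clock at $x$ is $(M-1)/(x+x^{3/4})$, and therefore

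$$\sum_{i<n}EY_i=\sum_{j=m+1}^n(j-1)(\ell_j-\ell_{j-1})\le\frac{(M-1)(n-m)}{1+\lambda}.$$

As $e^\lambda-1\le\lambda(1+\lambda)$, each sum $Z$ in (8) satisfies $Ee^{\lambda Z}\le1$. Thus $P(B_n>y)\le ne^{-\lambda y}$, which gives $EB_n^2=O(n^{1/2}\log^2n)$.

Finally, $b_{n,i}\ge b^*_{n,i}\ge g_n$. By the triangle inequality, uniformly in the data and their order,

$$E_\theta\|\hat f_n-f^*_n\|^2\le\frac{4d_2\,EB_n^2}{n^2g_n^q}=o(m_n).$$

Minkowski's inequality completes the proof. ∎

TABLE I
WORST-ORDER EFFICIENCY $e^*(M)$, WITH THE RANDOM-ORDER VALUE $e(M)$ FROM [5] IN PARENTHESES

| $r$ | $M$ | $s=0$ | $s=1$ | $s=2$ |
|---|---|---|---|---|
| 2 | 1 | 0 (0.92952) | 0 (0.86240) | 0 (0.82990) |
| 2 | 2 | 0.99502 (0.99765) | 0.98734 (0.99405) | 0.98219 (0.99164) |
| 2 | 3 | 0.99875 (0.99918) | 0.99682 (0.99792) | 0.99551 (0.99707) |
| 4 | 1 | 0 (0.95927) | 0 (0.90681) | 0 (0.87439) |
| 4 | 2 | 0.99743 (0.99879) | 0.99280 (0.99661) | 0.98898 (0.99482) |
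| 4 | 3 | 0.99936 (0.99958) | 0.99819 (0.99882) | 0.99723 (0.99819) |

In Table I we put $e^*(1)=0$, which Theorem 3 will justify. Since $\log(\sinh z/z)\le z^2/6$, we have $e^*(2)>e^{-1/24}>0.959$ for all $r$ and $s$.

## IV. FIXED UPDATING PATTERNS

Ordinary sorting already harms the estimator of [5]. Take $M=2$, $s=0$, the Epanechnikov kernel, and bandwidths $h_j$ proportional to $j^{-1/5}$. Let $f$ be continuous and positive at its median $x_0$. In that scheme the $i$th arrival is first revised at step $2i$ and next at step $4i-1$. At step $n$ it therefore has bandwidth $h_i$ if $i>n/2$, and $h_{2i}$ if $(n+1)/4<i\le n/2$.

For a sample in increasing order, the bandwidth thus jumps by a factor tending to $2^{1/5}$ at the sample median, which is $x_0+o_p(h_n)$. With $G(y)=\int_{-\infty}^yK$, the law of large numbers gives

$$\hat f_n(x_0+yh_n)\xrightarrow{p}f(x_0)\big(1-G(y)+G(2^{-1/5}y)\big).$$

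By Fatou's lemma, the integrated risk is at least of order $n^{-1/5}$, against $n^{-4/5}$ for random order.

To treat the worst order, consider general linear estimators

$$\hat f_n(x)=\frac1n\sum_{i=1}^nW_{n,i}(x-X_i), \tag{9}$$

where the $W_{n,i}$ are real functions, possibly random but independent of the data, with $E\int|W_{n,i}|<\infty$. We say that (9) has a *fixed pattern* if, for some integer $M\ge1$, there are nonrandom numbers $a_n$ and nonrandom sets $J_n$ with $|J_n|\le M-1$ such that

$$W_{n,i}=a_nW_{n-1,i}\quad\text{for } i<n,\ i\notin J_n.$$

This covers the estimator of [5] and all linear recursions with nonrandom coefficients, whatever their weights and kernels.

For $S\subset\{1,\dots,n\}$, let $w_{n,S}$ be the Fourier transform of $|S|^{-1}\sum_{i\in S}EW_{n,i}$. We write $w_n$ when $S$ is the whole set. Choose $\delta\in(0,1]$ and $\xi_0\ge2$ so that $|\varphi|\ge3/4$ on $[-\delta,\delta]$ and $|\varphi|\le1/4$ on $[\xi_0,\infty)$. Let $|\cdot|_\xi$ be the norm of $L^2(\xi-\delta,\xi+\delta)$.

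*Lemma 1:* For any estimator (9), any $S$ with $|S|\ge n/2$, and any $\xi\ge\xi_0$,

$$\int t^{2s}|w_n-1|^2|\varphi|^2\,dt\le2\pi R_n,\qquad |w_{n,S}-w_n|_\xi^2\le128\pi R_n. \tag{10}$$

*Proof:* Let $\psi$ be a real function with $|\psi|\le1$, and put $\psi_0=\psi-E\psi(X_1)$. Give each $j\notin S$ a partner $i\in S$ by a uniformly random injection. Exchange $X_i$ and $X_j$ with probability $\frac12+\frac14(\psi(X_i)-\psi(X_j))$. The values $(y,z)$ in positions $(j,i)$ then have joint density

$$f(y)f(z)\big\{1+\tfrac12(\psi(y)-\psi(z))\big\},$$

with marginals $f(1+\psi_0/2)$ and $f(1-\psi_0/2)$.

Let $\chi$ be the transform of $f\psi_0$. Each $i\in S$ is a partner with probability $(n-|S|)/|S|$. After the reordering, the transform of the estimator therefore has mean

$$w_n\varphi+\tfrac12\chi\,(w_n-w_{n,S}).$$

The risk of this reordering is at most $R_n$. Apply Jensen's inequality and average the results for $\psi$ and $-\psi$ to obtain

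$$\int t^{2s}\Big\{|w_n-1|^2|\varphi|^2+\tfrac14|\chi|^2|w_n-w_{n,S}|^2\Big\}dt\le2\pi R_n. \tag{11}$$

This contains the first assertion.

Now let $\chi_1$ and $\chi_2$ correspond to $\psi(x)=\cos\xi x$ and $\psi(x)=\sin\xi x$. For $|t-\xi|\le\delta$,

$$|\chi_1(t)-i\chi_2(t)|=|\varphi(t-\xi)-\varphi(-\xi)\varphi(t)|\ge\tfrac12.$$

On this interval $|\chi_1|^2+|\chi_2|^2\ge1/8$ and $t\ge1$. Adding the two versions of (11) proves the second assertion. ∎

*Theorem 2:*

a) Suppose that $\varphi\ne0$ almost everywhere. Then every estimator (9) with a fixed pattern satisfies

$$\limsup_{n\to\infty}\,(\log n)^{2+\varepsilon}R_n=\infty\quad\text{for all }\varepsilon>0.$$

b) If $s=0$ and i) holds, there is a nonrandom recursive estimator (9) with $R_n=O((\log n)^{-2})$.

The condition in a) holds whenever $Ee^{t|X_1|}<\infty$ for some $t>0$, since $\varphi$ is then analytic.

*Proof:* a) Suppose that $R_n=O((\log n)^{-2-\varepsilon})$. Define $n_1=2M$ and $n_{k+1}=n_k+\lfloor n_k/(2M)\rfloor$. This sequence grows geometrically, so $\epsilon_k=R_{n_k}^{1/2}$ is summable from some $k$ on.

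Let $S_k$ consist of the $i\le n_k$ that belong to none of $J_{n_k+1},\dots,J_{n_{k+1}}$. Then

$$|S_k|\ge n_k-(M-1)(n_{k+1}-n_k)\ge n_{k+1}/2.$$

Moreover $w_{n_{k+1},S_k}=\rho_kw_{n_k,S_k}$, where $\rho_k=a_{n_k+1}\cdots a_{n_{k+1}}$. Write $v_k=w_{n_k}$. Lemma 1, used at both $n_k$ and $n_{k+1}$, gives

$$|v_{k+1}-\rho_kv_k|_\xi\le C(\epsilon_{k+1}+|\rho_k|\epsilon_k),\qquad\xi\ge\xi_0, \tag{12}$$

with $C=(128\pi)^{1/2}$.

Take a subinterval $I$ of $(\xi_0-\delta,\xi_0+\delta)$ on which $|\varphi|$ is bounded away from zero. By (10), $v_k-1$ has norm $O(\epsilon_k)$ in $L^2(I)$. Together with (12), this yields

$$|1-\rho_k|=O(\epsilon_{k+1}+|\rho_k|\epsilon_k).$$

Hence $\rho_k$ is bounded and $\sum|1-\rho_k|<\infty$. For large $j$, all products of consecutive $\rho_k$ with $k\ge j$ lie in $[1/2,2]$. Iterating (12), we get

$$|v_l-\rho_j\cdots\rho_{l-1}v_j|_\xi\le6C\sum_{k\ge j}\epsilon_k,\qquad l>j.$$

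The first inequality in (10) and the summability of $\epsilon_l^2$ imply that $v_l\to1$ almost everywhere. By Fatou's lemma,

$$\Big|1-v_j\prod_{k\ge j}\rho_k\Big|_\xi\le6C\sum_{k\ge j}\epsilon_k.$$

As $\xi\to\infty$, the left side tends to $(2\delta)^{1/2}$ by the Riemann–Lebesgue lemma. This is a contradiction for large $j$.

b) Take $W_{n,i}=W_i$, with transform

$$\tilde W_i(t)=\Big(1-\frac{2\log^+|t|}{\log(i+1)}\Big)^+.$$

This is Lipschitz with compact support, so $W_i$ is integrable. Let $\mu_j$ be the counting measure of the first $j$ arrivals. Then

$$\hat f_n=\frac1nW_n*\mu_n-\frac1n\sum_{j<n}(W_{j+1}-W_j)*\mu_j. \tag{13}$$

The first term does not depend on the order. Its integrated squared bias is $O((\log n)^{-2})$ and its integrated variance is $O(n^{-1/2})$.

For $j<n$, the function $\tilde W_{j+1}-\tilde W_j$ vanishes for $|t|>(n+1)^{1/2}$ and is bounded by $1/\{(j+1)\log(j+1)\}$. Let $N$ be the centered normal density with variance $1/(n+1)$, and put $Z_n=\sup_x(N*\mu_n)(x)$. By Parseval's identity and the positivity of $N$,

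$$\|(W_{j+1}-W_j)*\mu_j\|\le\frac{e^{1/2}\|N*\mu_j\|}{(j+1)\log(j+1)}\le\frac{(ejZ_n)^{1/2}}{(j+1)\log(j+1)}.$$

So in every order the second term of (13) has squared norm $O(Z_n/(n\log^2n))$.

Now $f$ is bounded by i), and $N$ has total variation $O(n^{1/2})$. The empirical distribution function has expected uniform error $O(n^{-1/2})$ [2]. Integration by parts gives $EZ_n=O(n)$, and b) follows. ∎

## V. OPTIMAL SCHEDULES

We return to (1) and allow arbitrary positive random bandwidths, independent of the data. Their distribution may depend on $f$. Let $T_n$ be the expected number of revisions up to step $n$, that is, of pairs $i<m\le n$ with $b_{m,i}\ne b_{m-1,i}$. We require only that

$$\limsup_{n\to\infty}T_n/n\le M-1. \tag{14}$$

This admits schemes that save up their revisions. An example is periodic rebuilding of the whole sum, cf. Overmars [11], which is insensitive to order and is not covered by Theorem 2.

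*Theorem 3:* Assume i) and ii), and let $M\ge1$. Consider an estimator (1) with data-independent bandwidths that satisfy (14).

a) $LRE\le e(M)$.

b) If $R_n\to0$, then $LRE\le e^*(M)$.

Consequently, $LRE^*\le e^*(M)$ for every such estimator.

Thus mere consistency in every order already limits the efficiency for random order to $e^*(M)$.

*Proof:* We may assume that $\Lambda=\limsup\mathrm{MISE}_n/m_n$ is finite. Put $u_{n,i}=\log(b_{n,i}/h_n)$, with $h_n$ as in (5). Let $p_{n,S}$ be the average over $i\in S$ of the distributions of $u_{n,i}$, and write $p_n$ when $S=\{1,\dots,n\}$. A small risk requires $p_n$ to be concentrated, and we shall show that (14) limits this concentration.

*1) The risk in terms of $p_n$.* For $0<L\le\infty$, define

$$\Phi_L(p)=\alpha\Big(\int\min(e^{ru},L)\,dp\Big)^2+(1-\alpha)\int\min(e^{-qu},L)\,dp.$$

For finite $L$, this is convex and weakly continuous in $p$.

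By ii) and the Riemann–Lebesgue lemma, $1-\kappa$ is bounded away from zero outside each neighborhood of the origin. Hence

$$1-\kappa(y)\ge\omega(z)\,c_K\min(|y|,z)^r\quad\text{for all }y,$$

where $0\le\omega\le1$ and $\omega(z)\to1$ as $z\to0$. Insert this in (4) with $z=|t|h_nL^{1/r}$. Jensen's inequality and dominated convergence give

$$\limsup_{n\to\infty}\Phi_L(p_n)\le\Lambda\quad\text{for every finite }L. \tag{15}$$

By Markov's inequality, $\{p_n\}$ is tight.

*2) A consequence of $R_n\to0$.* Let $|S_n|\ge n/2$. We claim that in case b), $p_{n,S_n}-p_n\to0$ weakly. Since $p_{n,S_n}\le2p_n$, both sequences are tight, and it suffices to show that every limit point $\sigma$ of the difference is zero.

We have

$$w_{n,S_n}(t)-w_n(t)=\int\kappa(th_ne^u)\,d(p_{n,S_n}-p_n)(u).$$

Fix $y>0$. Along a subsequence with limit $\sigma$, this converges to $\int\kappa(ye^u)\,d\sigma(u)$, uniformly for $|t-y/h_n|\le\delta$. By Lemma 1 with $\xi=y/h_n$, the limit is zero.

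We conclude as in Wiener's Tauberian theory. The function $\zeta(v)=\kappa(e^v)-\kappa(e^{v+1})$ satisfies

$$\int\zeta(v+u)\,d\sigma(u)=0\quad\text{for all }v. \tag{16}$$

Furthermore, $\int|\zeta(v)|e^{|v|/4}dv<\infty$. For $v<0$ this follows from $|\zeta(v)|\le Ce^{rv}$, and for $v>0$ from $\int_1^\infty\kappa^2<\infty$ and the Cauchy–Schwarz inequality. Also $\int\zeta=\kappa(0)=1$. The Fourier transform of $\zeta$ is thus analytic in a strip and has only isolated zeros. By (16), the transform of $\sigma$ vanishes on a dense set, so $\sigma=0$.

*3) The constraint imposed by (14).* Fix $\eta\in(0,1)$. For large $k$, put $n_k=\lfloor(1+\eta)^k\rfloor$ and $S_k=\{1,\dots,n_k\}$. If term $i\in S_k$ is not revised in steps $n_k+1,\dots,n_{k+1}$, then

$$u_{n_{k+1},i}=u_{n_k,i}+\beta_k,\qquad\beta_k=\nu^{-1}\log(n_{k+1}/n_k).$$

Let $g$ be the distribution function of a smooth, compactly supported probability density. Since $0\le g\le1$,

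$$\int g(u+\beta_k)\,dp_{n_k}(u)\le\int g\,dp_{n_{k+1},S_k}+\frac{T_{n_{k+1}}-T_{n_k}}{n_k}. \tag{17}$$

Put $\iota=1$ in case a) and $\iota=0$ in case b). The first term on the right is at most

$$(1+\iota\eta)\int g\,dp_{n_{k+1}}+o(1).$$

In case a) this holds because $n_kp_{n_{k+1},S_k}\le n_{k+1}p_{n_{k+1}}$, and in case b) by step 2.

Summation by parts turns the sum of the last terms in (17) into

$$O(1)+\sum_k\frac{T_{n_k}}{n_k}\Big(\frac{n_k}{n_{k-1}}-1\Big).$$

By (14), their averages over $k$ have upper limit at most $(M-1)\eta$.

Let $p^\eta$ be a weak limit point of the Cesàro means of $p_{n_k}$. By (15), convexity, and monotone convergence, $\Phi_\infty(p^\eta)\le\Lambda$. Averaging (17) gives

$$\int\big\{g(u+\nu^{-1}\log(1+\eta))-g(u)\big\}\,dp^\eta\le\eta\Big(M-1+\iota\int g\,dp^\eta\Big).$$

The family $\{p^\eta\}$ is tight. Divide by $\eta$, and let $\eta\to0$ along a sequence for which $p^\eta$ converges to some $p$, with distribution function $F$. Then $\Phi_\infty(p)\le\Lambda$ and

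$$\int g'\,dp\le\nu\int g'(y)\big\{M-1+\iota(1-F(y))\big\}\,dy.$$

As $g$ is arbitrary, $F$ is absolutely continuous and

$$F'\le\nu\{M-1+\iota(1-F)\}\quad\text{almost everywhere}. \tag{18}$$

If $M=1$ and $\iota=0$, this is impossible. In that case $\Lambda$ must be infinite, and $LRE=0=e^*(1)$.

*4) The best distribution satisfying (18).* In the remaining cases, let $Q$ be the quantile function of $p$, and define

$$H(w)=\int_0^w\frac{dv}{\nu\{M-1+\iota(1-v)\}},\qquad0\le w<1.$$

By (18), $H\circ F$ is 1-Lipschitz where $F<1$. Since $F(Q(w))=w$, the function $D=Q-H$ is nondecreasing. Chebyshev's inequality for similarly ordered functions on $(0,1)$ gives

$$\int e^{rQ}\ge\int e^{rH}\int e^{rD},\qquad\int e^{-qQ}\ge\int e^{-qH}\int e^{-qD}.$$

Jensen's inequality gives $(\int e^{rD})^{q/r}\int e^{-qD}\ge1$. Finally, by the inequality between arithmetic and geometric means,

$$\Lambda\ge\Phi_\infty(p)\ge\Big(\int e^{rQ}\Big)^{2\alpha}\Big(\int e^{-qQ}\Big)^{1-\alpha}.$$

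Since $LRE=\Lambda^{-1/(1-\alpha)}$ and $2\alpha/(1-\alpha)=q/r$, we obtain

$$LRE\le\Big(\int_0^1e^{rH}\Big)^{-q/r}\Big(\int_0^1e^{-qH}\Big)^{-1}.$$

In case a), $H(w)=-\nu^{-1}\log(1-w/M)$ and the bound is (6). In case b), $H(w)=\Delta w$ and the bound is (7).

For the last assertion, note that $LRE^*\le LRE$, and that $LRE^*=0$ unless $R_n\to0$. ∎

Both sets of entries in Table I are therefore the exact optima in this class. Theorem 3 does not cover unequal weights. Neither Theorem 2 nor Theorem 3 covers terms chosen from the data, as in binning or plug-in rules, and we have not treated the estimation of $c$ from a reordered sample.
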